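# OPTIMAL FIXED-CONFIDENCE SELECTION OF THE MOST PROBABLE BEST UNDER A CONTINUOUS POSTERIOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The most probable best is the simulated solution most likely to be optimal under the posterior of an input parameter. Its budget allocation theory has so far required a posterior with finite support. We treat atomless posteriors, with independent normal outputs of known variance, any error tolerance, and mean surfaces that are only measurable. For every configuration with a unique most probable best, we characterize the exact asymptotic cost of guaranteeing error probability $\alpha$ as $\alpha\to0$, and we show that one family of procedures attains it everywhere. This cost can exceed the prediction of optimal computing budget allocation by an arbitrary factor. We also give an explicit procedure that audits an untrusted metamodel by sequential spot checks. In a close race between two solutions with regular tie boundaries, the optimal cost is asymptotically $8\rho^2d^{-2}\log(1/\alpha)$, where $d$ is the winning margin and $\rho$ is a density of near ties. The audit attains this cost when its metamodel is sufficiently accurate.

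## 1 INTRODUCTION

A simulation model fitted to finite data may rank the candidate solutions differently at different plausible values of its input parameter. Kim et al. (2021) respond to this input uncertainty by selecting the *most probable best* (MPB), the solution with the largest posterior probability of being within a tolerance $\delta$ of optimal. The posterior is typically continuous. For their analysis, they set $\delta=0$, replace the posterior by $B$ sampled values, and derive an optimal computing budget allocation (OCBA). The MPB of the sample can differ from that of the posterior, and further simulation at the same $B$ values cannot repair this. Their original problem therefore leaves a basic question: how much simulation is needed to select the MPB of the posterior itself, with a guarantee?

Earlier work on this question falls into three groups. The first concerns the MPB directly. Kim et al. (2022) complete the finite-support analysis and name continuous support as a direction for research. Song and Kim (2025) reach continuous parameters through kernel ridge regression and prove strong consistency as input data accumulate, but their allocation theory is for finite support.

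The second group is nested simulation (Gordy and Juneja 2010; Broadie et al. 2011). Under density and moment conditions, Giles and Haji-Ali (2019) estimate the probability that a conditional mean is positive to root mean squared error $\varepsilon$ at cost $O(\varepsilon^{-2}\log^2\varepsilon)$. Lee and Valiant (2021) and Wang et al. (2022) give upper and lower bounds in related bandit models. These methods draw parameter values at random and make no use of their locations.

The third group studies instance-dependent costs at fixed confidence. Exact constants are known for finitely many experiments (Chernoff 1959; Garivier and Kaufmann 2016). Results on a continuum, such as Mason et al. (2021) and Zhao (2026), rely on kernel or Lipschitz structure specified in advance.

In this work, a procedure may simulate any solution at any parameter value, and its error probability must be at most $\alpha$ for all measurable mean surfaces. We adopt this fixed-confidence criterion because, at fixed budget, no procedure attains the optimal static rate at all configurations even in classical ranking and selection with three or more solutions (Goldberger 2026). For atomless posteriors and independent normal outputs with known variances, we prove the following.

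- When the MPB is unique, the optimal expected cost is asymptotically $\log(1/\alpha)/\Gamma$ as $\alpha\to0$, for any number of solutions and any $\delta\ge0$ (Theorem 1). The rate $\Gamma$ is the value of a game between a sequential experiment at one parameter value and a mixture of alternatives. It can be arbitrarily smaller than the continuum OCBA rate (Proposition 2).
- An explicit audit of a metamodel is valid whether or not the metamodel is correct (Theorem 2). For $\delta=0$, equal variances and unique conditional optima, it shows that the two rates differ by a factor of at most $4+o(1)$ as mean differences become small relative to the noise (Theorem 3).
- With a single close rival and regular tie boundaries, $1/\Gamma\sim8\rho^2/d^2$ as the margin $d$ vanishes (Theorem 4). If the variances also equal one constant, knowing the surfaces up to additive constants would save asymptotically at most a factor of 16, or 4 with two solutions (Corollary 1).

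To our knowledge, these are the first optimality results for selecting the MPB under a continuous posterior. The procedure in Theorem 1 is an existence construction, and its lower-order cost is not uniform over surfaces. The audit is explicit and has nonasymptotic guarantees, but it takes a metamodel as input.

Several tools are borrowed. Random alternatives on fine partitions are standard in nonparametric testing (Ingster and Suslina 2003). The separation of an interleaved experiment into single streams follows Lee and Valiant (2021). Lemma 2 is the reverse information projection argument of Li (1999), as used for testing by Grünwald et al. (2024). The audit combines the logic of post-election audits (Stark 2008) with open-ended sequential tests (Robbins 1970).

Sections 2 and 3 give the model and the problem. Section 4 characterizes the optimal cost. Section 5 presents the audit, and Section 6 derives explicit rates and allocations.

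## 2 PRELIMINARIES

The input data are fixed throughout. The posterior $\pi$ of the input parameter $\theta\in\mathbb R^D$ is known and has no atoms. There are $k\ge2$ solutions, and smaller means are better. A *configuration* is a Borel function $y=(y_1,\dots,y_k):\mathbb R^D\to\mathbb R^k$. A replication at $(i,\theta)$ returns
$$Y_i(\theta)\sim N\big(y_i(\theta),\lambda_i^2(\theta)\big),$$
with noise independent across replications. The Borel functions $\lambda_i>0$ are known, and $y$ is unknown.

A *procedure* chooses each pair $(i,\theta)$ measurably from a random seed and the earlier outputs. It stops after $\tau\le\infty$ replications and, if $\tau<\infty$, selects a solution $\hat\imath$.

Let $\mathrm{ent}(q)=-q\log q-(1-q)\log(1-q)\le\log2$. Suppose that $\Lambda>0$, $\mathrm E\Lambda\le1$ and $\mathrm E[\Lambda;A]\le\alpha$. Jensen's inequality, applied on $A$ and on its complement, gives
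$$\mathrm E[-\log\Lambda]\ge \mathrm P(A)\log(1/\alpha)-\mathrm{ent}(\mathrm P(A)).\tag{1}$$
We also use Ville's inequality: a nonnegative supermartingale started at 1 ever reaches $c$ with probability at most $1/c$.

## 3 PROBLEM FORMULATION

Fix $\delta\ge0$. For $v\in\mathbb R^k$, define
$$r_i(v)=\mathbf 1\{v_i\le v_b+\delta\text{ for all }b\ne i\},\qquad p_i(y)=\int r_i(y(\theta))\,\pi(d\theta).$$
An MPB of $y$ is a maximizer of $p_i(y)$. This is Problem (4) of Kim et al. (2021). For $\alpha\in(0,1)$, a procedure is *$\alpha$-correct* if, for every configuration $y$,
$$\mathrm P_y(\tau<\infty,\ \hat\imath\text{ is not an MPB of }y)\le\alpha.\tag{2}$$
Whenever we evaluate cost at a configuration with a unique MPB, we label that solution 1 and write $d_j=p_1(y)-p_j(y)$ and $d=\min_{j\ne1}d_j$.

Requiring (2) for irregular surfaces may seem excessive. However, smoothness without a known bound does not weaken the requirement.

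**Proposition 1** A procedure that satisfies (2) for all infinitely differentiable configurations is $\alpha$-correct.

*Proof.* Fix a configuration $y$, an MPB $j$ of $y$, and an integer $H$. Let $A=\{\tau\le H,\ \hat\imath\text{ is not an MPB of }y\}$. Let $\mu$ be the sum of $\pi$ and the expected counting measure, under $y$, of the parameter values used in the first $\min(\tau,H)$ replications. This measure is finite. For $\varepsilon>0$, we can therefore choose smooth $y^n\to y-\varepsilon e_j$, $\mu$-almost everywhere, where $e_j$ is the $j$th unit vector.

Almost everywhere, $\liminf r_j(y^n)\ge r_j(y)$, and $\limsup r_i(y^n)\le r_i(y)$ for $i\ne j$. Hence, for large $n$, a solution that is not an MPB of $y$ is not an MPB of $y^n$, and $\mathrm P_{y^n}(A)\le\alpha$. Write this probability as the integral over $A$ of a likelihood ratio under $\mathrm P_y$. Fatou's lemma, as $n\to\infty$ and then as $\varepsilon\to0$, gives $\mathrm P_y(A)\le\alpha$. Let $H\to\infty$. ∎

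## 4 OPTIMAL SIMULATION COST

A *probe* $\xi$ is an experiment at a single parameter value. It draws a seed and computes from it a value $\theta$ whose law is absolutely continuous with respect to $\pi$. It then makes $N\ge1$ replications at $\theta$, choosing the solutions and the stopping time adaptively. We require $N$ to be bounded by a constant that may depend on the probe. The *record* $R$ consists of the seed, the simulated solutions and the outputs.

Fix $y$ with unique MPB 1. Let $L(R;v)$ be the likelihood ratio of the outputs when the mean vector at $\theta$ is $v$ rather than $y(\theta)$. A *mixed alternative* is a probability kernel $Q(\theta,dv)$ from $\mathbb R^D$ to $\mathbb R^k$. Define
$$L_Q(R)=\int L(R;v)\,Q(\theta,dv),\qquad K(\xi,Q)=\mathrm E_y[-\log L_Q(R)]\in[0,\infty].$$
Thus $K$ is the Kullback–Leibler divergence from the true law of the record to its law when the means at $\theta$ are drawn once from $Q(\theta,\cdot)$. The mixed alternatives in which $j$ overtakes 1 form the convex set
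$$\mathscr Q_j=\Big\{Q:\iint(r_j(v)-r_1(v))\,Q(\theta,dv)\,\pi(d\theta)>0\Big\}.$$
The rate of interest is
$$\Gamma(y)=\sup_\xi\ \min_{j\ne1}\ \inf_{Q\in\mathscr Q_j}\frac{K(\xi,Q)}{\mathrm E_yN}.\tag{3}$$

**Theorem 1** Under the model of Section 2, the following hold for any $\delta\ge0$.

(a) Let $y$ have unique MPB 1. If an $\alpha$-correct procedure has $\mathrm E_y\tau<\infty$, then
$$\Gamma(y)\,\mathrm E_y\tau\ge q\log(1/\alpha)-\mathrm{ent}(q),\qquad\text{where }q=\mathrm P_y(\hat\imath=1)\ge1-\alpha.$$

(b) There is a family of $\alpha$-correct procedures, not depending on $y$, such that for every $y$ with a unique MPB,
$$\lim_{\alpha\to0}\frac{\mathrm E_y\tau}{\log(1/\alpha)}=\frac1{\Gamma(y)}.$$

Here $1/0=\infty$. Section 5 shows that $\Gamma(y)>0$ whenever $\pi(y_1=\min_{b\ne1}y_b+\delta)=0$.

To compare (3) with OCBA, consider sampling densities $w_i\ge0$ with $\int\sum_iw_i\,d\pi=1$. The continuum version of the allocation problems of Glynn and Juneja (2004) and Kim et al. (2022) is
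$$\Gamma_{\rm OCBA}(y)=\sup_w\min_{j\ne1}\inf_{Q\in\mathscr Q_j}\iint\sum_i w_i(\theta)\frac{(v_i-y_i(\theta))^2}{2\lambda_i^2(\theta)}\,Q(\theta,dv)\,\pi(d\theta).\tag{4}$$
In (4), the average over $Q$ is taken outside the logarithm of the likelihood ratio. In (3), it is taken inside.

**Proposition 2** If the MPB is unique, then $\Gamma\le\min\{\Gamma_{\rm OCBA},\ \log(1+d)\}$.

*Proof.* Let a probe make $N_i$ replications of solution $i$. Conditioning on the seed and using convexity of the divergence gives
$$K(\xi,Q)\le\mathrm E_y\sum_iN_i\int\frac{(v_i-y_i(\theta))^2}{2\lambda_i^2(\theta)}\,Q(\theta,dv).$$
The measures $\mathrm E_y[N_i;\theta\in\cdot\,]/\mathrm E_yN$ have $\pi$-densities that are feasible in (4). This proves the first bound.

For the second, choose $v^j$ with $r_j(v^j)=1$ and $r_1(v^j)=0$. Let $Q(\theta,\cdot)$ put mass $\varepsilon$ on $v^j$ and $1-\varepsilon$ on $y(\theta)$. If $\varepsilon>d_j/(1+d_j)$, then $Q\in\mathscr Q_j$. Also $L_Q\ge1-\varepsilon$ and $N\ge1$. Let $\varepsilon\downarrow d_j/(1+d_j)$. ∎

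Multiplying all $\lambda_i$ by $c$ multiplies $\Gamma_{\rm OCBA}$ by $c^{-2}$ and leaves $d$ unchanged. Thus, whenever $\Gamma_{\rm OCBA}>0$, the ratio $\Gamma_{\rm OCBA}/\Gamma$ is unbounded as $c\to0$.

### 4.1 Proof of the Lower Bound

Truncate an $\alpha$-correct procedure after $H$ replications. Let $\theta_1,\dots,\theta_M$ be the distinct values it visits, in order of first visit. Let $R_\ell$ consist of $\theta_\ell$ and the solutions and outputs simulated there. Put
$$A=\{\tau\le H,\ \hat\imath=1\},\qquad\Lambda_Q=\prod_{\ell\le M}L_Q(R_\ell).$$

**Lemma 1** For $j\ne1$ and $Q\in\mathscr Q_j$, we have $\mathrm E_y[\Lambda_Q;A]\le\alpha$ and $\mathrm E_y\Lambda_Q\le1$.

*Proof.* Choose a Borel function $g$ such that $g(\theta,U)$ has law $Q(\theta,\cdot)$ when $U$ is uniform. Partition $\mathbb R^D$ into dyadic cubes $C$ of side $2^{-n}$, and attach independent uniforms $U_C$ to them. Define a random configuration by $y^n(\theta)=g(\theta,U_C)$ for $\theta\in C$.

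The difference $p_j(y^n)-p_1(y^n)$ has a positive mean that does not depend on $n$. Its variance is at most $\sum_C\pi(C)^2\le\max_C\pi(C)$, which tends to zero because $\pi$ is atomless. Hence solution 1 fails to be an MPB of $y^n$ with probability tending to one. The average of $\mathrm P_{y^n}(A)$ over the $U_C$ is therefore at most $\alpha+o(1)$.

By change of measure and Tonelli's theorem, this average equals
$$\mathrm E_y\Big[\mathbf 1_A\,\mathrm E_U\prod_{\ell\le M}L(R_\ell;y^n(\theta_\ell))\Big].$$
When $\theta_1,\dots,\theta_M$ lie in different cubes, the inner expectation is $\Lambda_Q$. These events increase to the whole sample space, so monotone convergence proves the first claim. Replacing $A$ by the whole space proves the second. ∎

*Proof of Theorem 1(a).* We extract one probe from the procedure. Let $S$ be a $\pi$-null Borel set carrying the singular part of the finite measure $\sum_{\ell\le H}\mathrm P_y(\ell\le M,\theta_\ell\in\cdot\,)$. Let $c$ be the expected number of visited values outside $S$, and suppose first that $c>0$.

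Generate the simulation noise from a table of independent standard normals, with row $\ell$ used at $\theta_\ell$. Both the event $\{\ell\le M\}$ and the value $\theta_\ell$ are determined without row $\ell$. The probe's seed consists of a uniform index $\ell\in\{1,\dots,H\}$, the procedure's seed, and all rows other than $\ell$, conditioned on $\{\ell\le M,\ \theta_\ell\notin S\}$. The probe runs the truncated procedure. It makes real replications at $\theta_\ell$ and computes all other outputs from $y$ and the table. This defines a probe $\xi$ with $c\,\mathrm E_yN\le\mathrm E_y\tau$.

Take $Q\in\mathscr Q_j$, and redefine $Q(\theta,\cdot)$ as the point mass at $y(\theta)$ for $\theta\in S$. This changes neither its membership in $\mathscr Q_j$ nor $K(\xi,Q)$. Values in $S$ now contribute a factor of one to $\Lambda_Q$. By Lemma 1 and (1),
$$cK(\xi,Q)=\mathrm E_y[-\log\Lambda_Q]\ge\mathrm P_y(A)\log(1/\alpha)-\mathrm{ent}(\mathrm P_y(A)).$$
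The probe does not depend on $j$ or $Q$. The infimum of the left side over both is therefore at most $c\,\Gamma\,\mathrm E_yN\le\Gamma\,\mathrm E_y\tau$. If $c=0$, the same redefinition gives $\Lambda_Q=1$, so the right side is nonpositive and is again at most $\Gamma\,\mathrm E_y\tau$. Let $H\to\infty$. ∎

### 4.2 Proof of Attainability

A *test for solution $i$* is a probe together with positive functions $X_j$ of its record, one for each $j\ne i$. We require that each $\log X_j$ be bounded and that
$$\mathrm E_{y'}X_j\le1\quad\text{whenever }p_j(y')>p_i(y').\tag{5}$$
The *growth* of a test $T$ at $y$ is $\gamma_T(y)=\min_{j\ne i}\mathrm E_y[\log X_j]/\mathrm E_yN$.

**Lemma 2** If $y$ has a unique MPB, then $\sup_T\gamma_T(y)\ge\Gamma(y)$.

*Proof.* Fix a probe $\xi$ and $j\ne1$. Let $K_j=\inf_{Q\in\mathscr Q_j}K(\xi,Q)$, which is finite by the proof of Proposition 2. Choose $Q_n\in\mathscr Q_j$ whose divergences are finite and tend to $K_j$, and put $f_n=L_{Q_n}$. Since $\mathscr Q_j$ is convex,
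$$\mathrm E_y\log\cosh\Big(\frac12\log\frac{f_n}{f_m}\Big)=\mathrm E_y\log\frac{f_n+f_m}{2\sqrt{f_nf_m}}\le\frac{K(\xi,Q_n)+K(\xi,Q_m)}2-K_j\longrightarrow0.$$
By Jensen's inequality, $\log f_n$ is Cauchy in $L^1(\mathrm P_y)$. Call its limit $\log f$, and pass to an almost surely convergent subsequence. Then $\mathrm E_y[-\log f]=K_j$.

For $Q\in\mathscr Q_j$ and $0<\varepsilon\le1/2$, convexity also gives
$$\mathrm E_y\log(1-\varepsilon+\varepsilon L_Q/f_n)\le K(\xi,Q_n)-K_j.$$
The integrand is at least $\log(1-\varepsilon)$, so Fatou's lemma yields $\mathrm E_y\log(1-\varepsilon+\varepsilon L_Q/f)\le0$. Divide by $\varepsilon$ and apply Fatou's lemma as $\varepsilon\to0$ to obtain $\mathrm E_y[L_Q/f]\le1$. Taking $Q(\theta,\cdot)$ to be the point mass at $y'(\theta)$ shows that $1/f$ satisfies (5) with $i=1$.

The variable $X_j=\varepsilon+(1-\varepsilon)\min(1/f,1/\varepsilon)$ also satisfies (5), and its logarithm is bounded. Moreover, $\liminf_{\varepsilon\to0}\mathrm E_y\log X_j\ge K_j$. Apply this construction to every $j$, and take the supremum over $\xi$. ∎

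**Lemma 3** There are tests $T_1,T_2,\dots$ such that $\sup_n\gamma_{T_n}(y)=\sup_T\gamma_T(y)$ for every $y$. They can be chosen so that $T_n$ has $N\le n$ and $|\log X_j|\le n$.

*Proof.* Give the configurations the topology of convergence in $\pi$-probability, which is separable and pseudometrizable. If $y^n\to y$ almost everywhere, the likelihood ratio of a probe's record tends to one almost surely, because the law of its parameter is absolutely continuous. By Scheffé's lemma, the laws of the record converge in total variation. A subsequence argument shows that each $\gamma_T$ is continuous.

For each rational $c$, the union of the open sets $\{\gamma_T>c\}$ is the union of countably many of them. List the tests so obtained for all $c$. To meet the stated bounds, insert trivial tests with $N=1$ and $X_j=1$ as needed. ∎

**Algorithm 1** Asymptotically Optimal Selection

1. Set $a=\log(1/\alpha)$ and $m=\lceil(1+a)^{1/10}\rceil$.
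2. Run each of $T_1,\dots,T_m$ independently $m^7$ times. Estimate their growths by replacing expectations with sample means, and let $\hat n$ index the largest estimate.
3. Set all scores $S_{n,j}$ to zero. In each round, draw $n\ge1$ with probability $\omega_n=(1-1/m)\mathbf 1\{n=\hat n\}+2^{-n}/m$. Run $T_n$ afresh and add each $\log X_j$ to $S_{n,j}$.
4. Stop when $\min_jS_{n,j}\ge a+n\log2$ for some $n$. Select the solution for which $T_n$ is a test.

*Proof of Theorem 1(b).* Suppose that $T_n$ is a test for a solution that is not an MPB. By (5), conditionally on Step 2, some $\exp(S_{n,j})$ is a nonnegative supermartingale. This test triggers Step 4 with probability at most $\alpha2^{-n}$. Summing over $n$ proves $\alpha$-correctness.

By part (a), it remains to bound the cost from above when $\Gamma>0$. Write $\gamma_n$ and $\bar N_n$ for the growth and mean cost of $T_n$ at $y$. Step 2 costs at most $m^9=o(a)$. By Hoeffding's inequality, all its sample means are accurate to within $m^{-2}$, except on an event of probability at most $2km\,e^{-m/2}$. Outside that event, each growth is estimated to within $2/m$. Lemmas 2 and 3 then give
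$$\gamma_{\hat n}\ge\max_{n\le m}\gamma_n-4/m\ge\Gamma-o(1).$$

Given Step 2, the rounds are independent and identically distributed, with mean cost at most $\bar N_{\hat n}+2/m$. Fix $n\le m$ with $\gamma_n>0$. The increments of each $S_{n,j}$ are bounded by $m$ in absolute value and have mean at least $\mu=\omega_n\gamma_n\bar N_n$. Let $0<\varepsilon\le1$. For $\ell\ge(1+\varepsilon)(a+m)/\mu$, Hoeffding's inequality bounds the probability of continuing beyond round $\ell$ by $k\exp(-\ell\varepsilon^2\mu^2/(8m^2))$. Summing these bounds and using Wald's identity, the conditional expected cost of the rounds is at most
$$\Big(\bar N_{\hat n}+\frac2m\Big)\Big(\frac{(1+\varepsilon)(a+m)}{\mu}+1+\frac{8km^2}{\varepsilon^2\mu^2}\Big).\tag{6}$$

Outside the exceptional event, take $n=\hat n$. Then (6) is at most $(1+\varepsilon+o(1))a/\Gamma$. On the exceptional event, take a fixed $n$ with $\gamma_n>0$. Then (6) is bounded by a polynomial in $m$, so this event contributes $o(1)$ to the expectation. Let $\varepsilon\to0$. ∎

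## 5 SEQUENTIAL AUDITING PROCEDURE

We now construct an explicit procedure. Define the standardized differences
$$z_{ib}(\theta)=\frac{y_i(\theta)-y_b(\theta)-\delta}{\lambda_i(\theta)+\lambda_b(\theta)},\qquad z_i=\max_{b\ne i}z_{ib}.$$
Then $r_i(y(\theta))=1$ exactly when $z_i(\theta)\le0$. A *metamodel* is any configuration $\hat y$ fixed before the audit, for example by a pilot experiment. It defines $\hat z_{ib}$ and $\hat z_i$ in the same way.

A *claim* is a triple $(\theta,i,b)$ with $i\ne b$ and *strength* $x=|\hat z_{ib}(\theta)|>0$. It is true if $z_{ib}(\theta)\hat z_{ib}(\theta)>0$, and false otherwise. We measure sets of claims by $\nu$, the product of $\pi$ and counting measure on pairs.

To *check* a claim, set $m=\lceil x^{-1/2}\rceil$ and simulate at $\theta$ in batches. Each batch has $\lceil m\lambda_i/(\lambda_i+\lambda_b)\rceil$ replications of $i$ and $\lceil m\lambda_b/(\lambda_i+\lambda_b)\rceil$ of $b$, at most $m+1$ in total. From its sample means, form
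$$Z=\operatorname{sign}(\hat z_{ib})\,\frac{\bar Y_i-\bar Y_b-\delta}{\lambda_i+\lambda_b}-\frac x2.$$
The claim *passes* as soon as the sum of these variables reaches 1. Define
$$\kappa(x)=1-e^{-mx},\qquad h(x)=\frac{m+1}{\kappa(x)}\Big(1+\frac{2(1+m^{-1/2})}x\Big).$$
The function $h$ is bounded on $[t,\infty)$ for every $t>0$, and $h(x)\sim2/x^2$ as $x\to0$.

**Lemma 4** A false claim never passes with probability at least $\kappa(x)$. If $|z_{ib}-\hat z_{ib}|\le\varepsilon x$ with $0\le\varepsilon<1/2$, the claim passes after at most $\kappa(x)h(x)/(1-2\varepsilon)$ replications on average.

*Proof.* The variable $Z$ is normal with variance at most $1/m$. For a false claim, its mean is at most $-x/2$, so $\mathrm Ee^{mxZ}\le1$. Ville's inequality bounds the probability of passing by $e^{-mx}$.

In the second case, $Z$ has mean $\mu\ge(1/2-\varepsilon)x$. The normal law has decreasing mean residual life, so the mean overshoot of the level 1 is at most $\mathrm E[Z\mid Z\ge0]\le\mu+m^{-1/2}$. By Wald's identity, the mean number of batches is at most $1+(1+m^{-1/2})/\mu$. ∎

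An *audit plan* for solution 1 is a measurable weight $s\ge0$ on claims, with $\int s\,h(x)\,d\nu<\infty$, such that
$$\int_{\{\text{claims false under }y'\}}s\,d\nu\ge1\quad\text{whenever 1 is not an MPB of }y'.\tag{7}$$
This condition involves the metamodel but not the true configuration.

**Algorithm 2** Sequential Audit

1. Draw a Poisson process of claims with intensity $\log(1/\alpha)\,s\,\kappa(x)^{-1}d\nu$. The total intensity is finite because $h\ge1/\kappa$.
2. Check each drawn claim with fresh replications.
3. If all of them pass, select solution 1.

**Theorem 2** For any metamodel and any audit plan, Algorithm 2 is $\alpha$-correct. If $|z_{ib}-\hat z_{ib}|\le\varepsilon x$ for all claims with $s>0$, where $0\le\varepsilon<1/2$, then it selects solution 1 with probability one and
$$\mathrm E_y\tau\le\frac{\log(1/\alpha)}{1-2\varepsilon}\int s\,h(x)\,d\nu.\tag{8}$$
In particular, if $y$ has unique MPB 1, every plan built on $\hat y=y$ satisfies $1/\Gamma(y)\le\int s\,h(x)\,d\nu$.

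*Proof.* Suppose that 1 is not an MPB. By Poisson thinning, Lemma 4 and (7), the number of drawn claims that would never pass is Poisson with mean at least $\log(1/\alpha)$. It is zero with probability at most $\alpha$. Integrating the cost bound in Lemma 4 against the intensity gives (8). The last statement follows from Theorem 1(a) with $q=1$. ∎

With a poor metamodel, a check may run forever. One may abandon the audit at any time, refit and start again. Using level $\alpha2^{-n}$ for the $n$th attempt preserves $\alpha$-correctness.

A simple plan uses a threshold $t>0$. Let $\mathscr C_1$ contain all claims $(\theta,1,b)$ with $\hat z_1(\theta)\le-t$. For $j\ne1$, let $\mathscr C_j$ contain one claim $(\theta,j,b)$ at each $\theta$ with $\hat z_j(\theta)\ge t$, where $b$ is the first index attaining the maximum. Put
$$g_j=\pi(\hat z_1\le-t)-\pi(\hat z_j<t).$$
If every $g_j$ is positive, the *threshold plan* is
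$$s=\sum_{j\ne1}g_j^{-1}\,\mathbf 1_{\mathscr C_1\cup\mathscr C_j}.\tag{9}$$
To verify (7), let $f_i$ be the $\nu$-measure of the claims in $\mathscr C_i$ that are false under $y'$. Then $p_1(y')\ge\pi(\hat z_1\le-t)-f_1$ and $p_j(y')\le\pi(\hat z_j<t)+f_j$. Thus $p_j(y')>p_1(y')$ forces $f_1+f_j>g_j$.

If $\hat y=y$ and $\pi(z_1=0)=0$, then $g_j\to d_j>0$ as $t\to0$. Theorem 2 now gives $\Gamma(y)>0$, as asserted after Theorem 1.

## 6 EXPLICIT RATES AND ALLOCATIONS

### 6.1 Noisy Simulations

Proposition 2 shows that OCBA is too optimistic for precise simulations. For noisy ones, the loss can be bounded independently of $k$, $D$ and the margins. Let $C(\bar x)=\sup_{0<x\le\bar x}x^2h(x)/2$, which tends to 1 as $\bar x\to0$.

**Theorem 3** Let $\delta=0$ and let the MPB be unique. Suppose that, almost everywhere, the conditional optimum is unique and all $|z_{ib}|\le\bar x$. If $\lambda_1=\dots=\lambda_k$, then
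$$\Gamma\le\Gamma_{\rm OCBA}\le4\,C(\bar x)\,\Gamma.$$
For $k=2$, the factor 4 can be removed and the variances may differ.

*Proof.* Let $w$ achieve a value of at least $G>0$ in (4), and let $b^*(\theta)$ be the conditional optimum. Take $\hat y=y$. Give each claim $(\theta,b,b^*(\theta))$ the weight $s=2w_b(\theta)x^2/G$, and give all other claims weight zero.

To verify (7), suppose that $p_j(y')>p_1(y')$. Consider a value $\theta$ at which $r_j-r_1$ is larger under $y'$ than under $y$. If $r_j(y'(\theta))=1$, then $b^*\ne j$, and we set $b=j$. Otherwise $b^*=1$ and $r_1(y'(\theta))=0$, and we take the first $b$ with $y_b'<y_1'$. In either case, the claim $(\theta,b,b^*)$ is false under $y'$.

At each such $\theta$, lower $y_b$ by $(1+\eta)(y_b-y_{b^*})$, where $\eta>0$. Leave $y$ unchanged elsewhere. The resulting value of $r_j-r_1$ is almost everywhere at least its value under $y'$, so this configuration defines an element of $\mathscr Q_j$. Each change contributes $(1+\eta)^2Gs$ to the integrand of (4). Hence
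$$G\le(1+\eta)^2G\int_{\{\text{claims false under }y'\}}s\,d\nu,$$
and letting $\eta\to0$ proves (7).

Theorem 2 gives $1/\Gamma\le\int s\,h\,d\nu\le4C(\bar x)/G$. Take the supremum over $G$. For $k=2$, instead move each $y_i$ toward the other by $(1+\eta)x\lambda_i$, and use $s=(w_1+w_2)x^2/(2G)$. ∎

### 6.2 Close Races

Define the *slacks* $u_1=-z_1$ on $\{z_1\le0\}$ and $u_j=z_j$ on $\{z_j>0\}$ for $j\ne1$. Set each slack to $\infty$ elsewhere. In words, $u_1$ measures how close the MPB is to losing $\delta$-optimality at $\theta$, and $u_j$ measures how close a rival is to gaining it.

Let $F_i(t)=\pi(u_i\le t)$. Let $\Omega(t)$ be the set on which $|z_{ib}|\le t$ for two different ordered pairs $(i,b)$. When $\delta=0$, a pair and its reverse count as one. We consider a sequence of problems with $k$ and $\delta$ fixed, and suppress its index.

**Assumption 1** Solution 1 is the unique MPB, $d=d_2\to0$, and the $d_j$ for $j\ge3$ are bounded away from zero. As $t\to0$ and the index tends to infinity jointly,
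$$F_i(t)/t\to\rho_i<\infty\quad\text{for each }i,\qquad\pi(\Omega(t))/t\to0,$$
where $\rho:=\rho_1+\rho_2>0$.

Thus there is one close rival, near ties have a limiting density, and simultaneous near ties are negligible.

**Theorem 4** Under Assumption 1,
$$\frac1\Gamma\sim\frac1{\Gamma_{\rm OCBA}}\sim\frac{8\rho^2}{d^2}.$$
Suppose further that the metamodels satisfy $\sup_{i,\theta}|\hat y_i-y_i|/\lambda_i=o(d)$. Then Algorithm 2, with the threshold plan at $t\sim d/(2\rho)$, satisfies
$$\mathrm E_y\tau\sim\frac{8\rho^2}{d^2}\log(1/\alpha),\qquad\text{uniformly in }\alpha\in(0,1).$$

*Proof.* We first bound the cost of the audit. We have $|\hat z_{ib}-z_{ib}|\le\varepsilon t$ with $\varepsilon\to0$, and every weighted claim has strength at least $t$. Also,
$$g_j\ge d_j-F_1((1+\varepsilon)t)-F_j((1+\varepsilon)t).$$
Hence $g_2\ge(1/2-o(1))d$, and the other $g_j$ are eventually bounded away from zero.

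If a nonnegative variable $u$ has distribution function $F$ with $F(x)/x\to c$ in the joint limit, then Tonelli's theorem gives
$$\int_{\{u\ge t\}}u^{-2}\,d\pi=\int_t^\infty2x^{-3}\big(F(x)-F(t-)\big)\,dx=\frac{c+o(1)}t.\tag{10}$$
A claim of strength $x$ in $\mathscr C_j$, $j\ne1$, has $(1-\varepsilon)t\le u_j\le(1+\varepsilon)x$. The same inequalities hold for $|z_{1b}|$ on $\mathscr C_1$. There the smallest $|z_{1b}|$ is $u_1$. If $k\ge3$, the second smallest satisfies (10) with $c=0$, by the assumption on $\Omega$.

For every $\eta>0$, there is a constant $C_\eta$ with $h(x)\le(2+\eta)x^{-2}+C_\eta$. Applying (10) at $(1-\varepsilon)t$ therefore gives $\int_{\mathscr C_i}h\,d\nu\le(2\rho_i+o(1))/t$ for each $i$. By (9),
$$\int s\,h\,d\nu\le\frac{2\rho+o(1)}{t\,g_2}+O(1/t)\le(1+o(1))\frac{8\rho^2}{d^2}.\tag{11}$$

For the converse, we construct a mixed alternative. Fix $\beta>1$ and $0<\eta\le1$, and now set
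$$t=\frac{(1+\eta)d}{\rho(2-1/\beta)}.$$
Consider $\theta\notin\Omega(2\beta t)$ with $u:=\min(u_1,u_2)\le\beta t$. Put $\bar u=\max(u,t)$ and $\Delta=(1+\eta)\bar u$, so that $u<\Delta\le2\beta t$. Define a vector $v(\theta)$ from $y(\theta)$ as follows.

- If $u_1\le\beta t$, take $b$ with $z_{1b}=-u_1$. Raise $y_1$ by $\Delta\lambda_1$ and lower $y_b$ by $\Delta\lambda_b$.
- Otherwise, take $b$ with $z_{2b}=u_2$. Lower $y_2$ by $\Delta\lambda_2$ and raise $y_b$ by $\Delta\lambda_b$.

Each standardized difference changes by at most $\Delta$. Since $\theta\notin\Omega(2\beta t)$, only the chosen pair can change sign, together with its reverse when $\delta=0$. For the same reason, both slacks can be at most $\beta t$ only if $\delta=0$, the chosen pair is $(1,2)$, and $u_1=u_2$. It follows that the move never raises $r_1$ or lowers $r_2$. It lowers $r_1$ if $u_1\le\beta t$, and it raises $r_2$ if $u_2\le\beta t$.

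Let $Q(\theta,\cdot)$ put mass $t^2/\bar u^2$ on $v(\theta)$ and the rest on $y(\theta)$. At all other $\theta$, put all mass on $y(\theta)$. Relative to $y$, the integral of $r_2-r_1$ increases by at least
$$\sum_{i=1}^2\int_{\{u_i\le\beta t\}}\min(1,t^2/u_i^2)\,d\pi-2\pi(\Omega(2\beta t))=\rho t(2-1/\beta)+o(t).$$
This equals $(1+\eta+o(1))d$, so eventually $Q\in\mathscr Q_2$. For every $i$ and $\theta$,
$$\int\frac{(v_i-y_i(\theta))^2}{2\lambda_i^2(\theta)}\,Q(\theta,dv)\le\frac{(1+\eta)^2t^2}2.$$
Thus $\Gamma_{\rm OCBA}\le(1+\eta)^2t^2/2$. Letting $\eta\to0$ and $\beta\to\infty$ gives $\Gamma_{\rm OCBA}\le(1+o(1))d^2/(8\rho^2)$.

Proposition 2, Theorem 2 and (11) with $\hat y=y$ now identify both rates. The audit's cost is bounded above by (8) and (11), and below by Theorem 1(a) with $q=1$. Both bounds are proportional to $\log(1/\alpha)$, which gives the uniformity. ∎

Theorem 4 shows how the pairwise balance condition of Kim et al. (2021) changes for a continuous posterior. Pairwise balance assigns effort in inverse proportion to the squared gap, which is not integrable when near ties have positive density. The threshold plan keeps this rule for small slacks above $d/(2\rho)$ and spends nothing on closer comparisons. It concedes those comparisons to the rival, giving up half of the winning margin.

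The next result limits what any model of the surfaces' shapes can save in this regime.

**Corollary 1** Suppose that Assumption 1 holds and that all $\lambda_i(\theta)$ equal one constant $\lambda$. Consider procedures that satisfy (2) only on the family $\{y+c:c\in\mathbb R^k\}$. They still have
$$\liminf_{\alpha\to0}\frac{\mathrm E_y\tau}{\log(1/\alpha)}\ge\frac{1-o(1)}{16\,\Gamma(y)}.$$
For $k=2$, the constant 16 can be replaced by 4.

*Proof.* Set $t=(1+\eta)d/\rho$ with $\eta>0$. Raise $y_1$ and lower $y_2$ by $2t\lambda$. Each $z_{1b}$ rises by at least $t$, and each $z_{2b}$ falls by at least $t$. The margin falls by at least $F_1(t-)+F_2(t)$, which eventually exceeds $d$.

Each replication contributes a divergence of at most $2t^2$. Apply (1) to the likelihood ratio of a truncated run, and remove the truncation. This gives $2t^2\,\mathrm E_y\tau\ge(1-\alpha)\log(1/\alpha)-\log2$. Compare with Theorem 4 and let $\eta\to0$. For $k=2$, shifts of $t\lambda$ suffice, and the divergence per replication is $t^2/2$. ∎

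For example, let $k=2$, $\delta=0$, $\pi=N(0,1)$, $y_1=0$ and $y_2(\theta)=\theta+\varepsilon$, with common variance $\lambda^2$ and $\varepsilon\downarrow0$. Writing $\phi$ for the standard normal density, Assumption 1 holds with $\rho_1=\rho_2=2\lambda\phi(0)$ and $d\sim2\phi(0)\varepsilon$. Therefore $1/\Gamma\sim32\lambda^2/\varepsilon^2$. If the slopes were known, the task would be an ordinary comparison of two normal means, whose constant is $8\lambda^2/\varepsilon^2$. Here a guarantee over all measurable surfaces costs asymptotically four times as much.
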